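# The correlations that a discriminant rule can use: sharp thresholds for well-conditioned normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two $p$-variate normal populations are to be discriminated from training samples of equal size. The eigenvalues of their common covariance matrix $\Sigma$ are bounded away from $0$ and $\infty$. The mean difference is a centered normal vector with covariance proportional to $\Sigma$, scaled so that the error probability does not tend to zero. We first let the sample size be $n\sim t\log p$, with $\Sigma$ known except for the order of the variables. No sparsity or block structure is assumed. Unless $t$ is a jump point, the estimable part of $\Sigma$ is its block diagonal part along the partition that minimizes a penalized log-determinant. The error rate for known $\Sigma$ is then attainable if and only if the remainder vanishes in the normalized Frobenius norm. For stationary sequences this gives an explicit threshold, below which modified linear discriminant analysis is asymptotically optimal among all permutation invariant classifiers. The proof also yields a comparison theorem for every $n$ and all large $p$. For any classifier there is a randomized plug-in linear rule which, with $\ell$ additional degrees of freedom, does as well at each $\Sigma$ as the classifier does at $(1-\ell^{-1/3})\Sigma+\ell^{-1/3}I$, up to $O(\ell^{-1/6})$.

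*2020 Mathematics Subject Classification.* Primary 62H30, 62H12; Secondary 62C07.

*Key words and phrases.* Expected probability of misclassification, linear discriminant function, permutation invariance, principal partition.

## 1. Introduction

An observation $x$ is to be assigned to one of the groups $\Pi_i:N_p(\mu_i,\Sigma)$, $i=1,2$, given $N/2$ training vectors from each. Let $\bar x_1,\bar x_2$ be the sample means and $S$ the pooled covariance matrix, with $n=N-2$ degrees of freedom. For a symmetric matrix $A$ computed from $S$, the linear rule $W(A)$ chooses $\Pi_1$ when

$$W(A)=(\bar x_1-\bar x_2)'A\{x-\tfrac12(\bar x_1+\bar x_2)\}$$

is positive and $\Pi_2$ when it is negative. Ties are broken at random.

For $p>n$, Hyodo et al. [9] compared the Moore–Penrose inverse, the inverse of the diagonal of $S$ (DLDA), and the inverse of a shrinkage estimator in the manner of Ledoit and Wolf [10] (MLDA). Their limiting expected probability of misclassification (EPMC) for MLDA coincides with that of $W(I)$, which makes no use of correlations. This raises two questions. Which correlations can any rule use when $n$ is much smaller than $p$ and the variables have no known order? Is anything lost by considering only the rules $W(A)$?

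Bickel and Levina [2] used a known ordering to improve on DLDA. Their thresholding estimator [3] needs no ordering, but its consistency is proved under sparsity and $n/\log p\to\infty$. Dobriban and Wager [7] and Lolas [12] found limiting errors within families of shrinkage rules. In related matching problems, sharp recovery thresholds are known for paired Gaussian features (Dai et al. [6]), random graphs (Wu et al. [15]) and planted subgraphs (Lee et al. [11]). Han et al. [8] obtained minimax rates for aligning covariance matrices. We obtain sharp thresholds for every well-conditioned covariance matrix, including dense ones, and our lower bounds cover nonlinear classifiers.

Fix $K>1$, and let $\mathcal S_p$ be the set of symmetric matrices with eigenvalues in $[1/K,K]$. As in [9], $\|A\|^2=\operatorname{tr}AA'/p$. The operator norm is $\|\cdot\|_{\rm op}$ and the Euclidean norm is $|\cdot|$. A *rule* is any translation invariant, possibly randomized, classifier. Its EPMC $e(\psi,\Sigma)$ is the mean of its two error probabilities, averaged over

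$$\mu_1-\mu_2\sim N_p(0,\tau\Sigma).$$

Thus no direction is favoured in the Mahalanobis metric.

By a Helmert transformation, $nS=ZZ'$, where the $n$ columns of $Z$ are independent $N_p(0,\Sigma)$ vectors, called residuals. Let $u$ and $v$ be $\bar x_1-\bar x_2$ and $x-(\bar x_1+\bar x_2)/2$, each rescaled to have covariance $\Sigma$. A rule is a function of $(Z,u,v)$. The pair $(u,v)$ is independent of $Z$, and

$$\binom uv\sim N_{2p}\left(0,\begin{pmatrix}\Sigma&\pm r\Sigma\\ \pm r\Sigma&\Sigma\end{pmatrix}\right),\qquad r=\frac{\tau}{\sqrt{(\tau+4/N)(\tau+4+4/N)}},\tag{1}$$

with the plus sign when $x\in\Pi_1$. Put $\xi=r\sqrt p$. The asymptotic results use the following assumptions:

- A1: $p\to\infty$ and $n/\log p\to t\in(0,\infty)$.
- A2: $\Sigma=\Sigma_p\in\mathcal S_p$.
- A3: $\xi$ tends to a limit in $(0,\infty)$.

When $\Sigma$ is known, the best rule is $W(\Sigma^{-1})$, with EPMC $\Phi(-\xi)+o(1)$.

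Section 2 determines the part of $\Sigma$ that can be estimated. Section 3 compares linear rules with arbitrary rules. Section 4 combines these results to bound the EPMC of the best invariant rule, and Section 5 gives cases in which its limit is found exactly. Section 6 contains the conclusions. The proofs of the key lemmas are deferred to the Appendix.

## 2. Asymptotic results for the best equivariant estimator

Let $\mathcal Q$ be a partition of $\{1,\dots,p\}$ with $|\mathcal Q|$ parts. The matrix $M_{\mathcal Q}$ is obtained from $M$ by setting to zero the entries that join different parts. This operation preserves $\mathcal S_p$ and does not increase the operator norm. For $s>0$ define

$$J(\mathcal Q)=\frac12\log\frac{\det\Sigma_{\mathcal Q}}{\det\Sigma},\qquad F_s(\mathcal Q)=sJ(\mathcal Q)+p-|\mathcal Q|.$$

The minimizers of $F_s$ are the principal partitions of Narayanan [14], which Chan et al. [5] proposed for clustering. The next lemma follows from their uncrossing argument. We write $\wedge$ for the common refinement and $\vee$ for the finest common coarsening.

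**Lemma 1.** *Let $\Sigma\in\mathcal S_p$. The function $F_s$ has a unique finest minimizer $\mathcal P_s$, and $\mathcal P_s$ becomes coarser as $s$ increases. If $0<s<t<s'$ and $F_t(\mathcal Q)\le F_t(\mathcal P_t)+\eta p$, then*

$$\|\Sigma_{\mathcal Q\vee\mathcal P_s}-\Sigma_{\mathcal Q}\|^2+\|\Sigma_{\mathcal Q}-\Sigma_{\mathcal Q\wedge\mathcal P_{s'}}\|^2+\frac{|\mathcal Q\wedge\mathcal P_{s'}|-|\mathcal Q|}{p}\le C\eta,$$

*where $C$ depends only on $K,s,t,s'$.*

Put $L(s)=\|\Sigma-\Sigma_{\mathcal P_s}\|^2$, a nonincreasing function of $s$. We call $t$ *regular* if

$$\lim_{\eta\downarrow0}\limsup_{p\to\infty}\{L(t-\eta)-L(t+\eta)\}=0.$$

If $L$ converges pointwise, as it always does along a subsequence, all but countably many $t$ are regular.

For a permutation $\pi$, define $M^\pi$ by $M^\pi_{\pi(i)\pi(j)}=M_{ij}$. In the *shuffled model*, $\pi$ is uniformly distributed and the data have covariance $\Sigma^\pi$. A procedure that respects permutations of the variables has the same risk in this model as at $\Sigma$. Hence

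$$\hat\Sigma(Z)=E[\Sigma^\pi\mid Z]$$

minimizes the Ledoit–Wolf risk $E\|\hat\Sigma-\Sigma\|^2$ among permutation equivariant estimators based on $Z$. It depends on $\Sigma$ only up to the order of the variables.

We need two kinds of side information. First, let

$$Y_{\mathcal Q}=\{(\pi(i))_{i\in B}:B\in\mathcal Q\},$$

an unordered collection of tuples, each listed in increasing order of $i$. If $\mathcal Q$ has $m_j$ parts of size $j$, then $Y_{\mathcal Q}$ is uniform on $p!/\prod m_j!$ values. Since $1\le|\mathcal Q|!/\prod m_j!\le2^p$, its entropy is

$$H(Y_{\mathcal Q})=(p-|\mathcal Q|)\log p+O(p).\tag{2}$$

Second, let $M=M_{\mathcal Q}$ have bounded operator norm, and put $k=\lceil\log n\rceil$. Attach to each tuple of length at most $k$ its block of $M$, rounded to multiples of $k^{-2}$. Attach to each longer tuple the name of its part. We call the result $Y^+$ the *record of $M$*. It determines $M^\pi$ up to $1/k$ in operator norm. Given $Y_{\mathcal Q}$, it has at most $(Ck^2)^{pk}p^{p/k}=e^{o(pn)}$ values.

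The following lemma is the main step. Here $I(\cdot\,;\cdot)$ denotes mutual information.

**Lemma 2.** *Assume* A1 *and* A2. *Every subsequence has a further subsequence along which there are nonrandom partitions $\mathcal Q$ with the following properties in the shuffled model.*

(i) *With probability tending to one, $Y_{\mathcal Q}$ belongs to a list of $e^{o(pn)}$ values determined by $Z$. Moreover, $H(Y_{\mathcal Q}\mid Z)=o(pn)$.*

(ii) *Let $D$ be nonrandom and symmetric, with $\|D\|_{\rm op}=O(1)$ and $D_{\mathcal Q}=0$. If $I(\pi;\omega\mid Z)=o(pn)$, then $E\|E[D^\pi\mid Z,\omega]\|^2\to0$.*

(iii) $F_t(\mathcal Q)\le F_t(\mathcal P_t)+o(p)$.

By (i), the variable $\omega$ in (ii) may include a record $Y^+$. It may also include two further independent observations from $N_p(0,\Sigma^\pi-I/(2K))$, because these carry information $O(p)$ about $\pi$.

**Theorem 1.** *Under* A1 *and* A2, *for any fixed $0<s<t<s'$,*

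$$L(s')-o(1)\le E\|\hat\Sigma-\Sigma\|^2\le L(s)+o(1).$$

*If $t$ is regular, the risk is $L(t)+o(1)$ and $E\|\hat\Sigma-\Sigma_{\mathcal P_t}\|^2\to0$.*

*Proof.* It suffices to argue along the subsequences of Lemma 2. Let $Y^+$ be the record of $\Sigma_{\mathcal Q}$. Apply (ii) to $D=\Sigma-\Sigma_{\mathcal Q}$. It shows that $E[\Sigma^\pi\mid Z,Y^+]-\Sigma^\pi_{\mathcal Q}$ tends to zero in mean square. Orthogonality of conditional expectations gives

$$E\|\hat\Sigma-\Sigma^\pi\|^2=\|\Sigma-\Sigma_{\mathcal Q}\|^2+E\|\hat\Sigma-\Sigma_{\mathcal Q}^\pi\|^2+o(1).\tag{3}$$

Now use (iii) and Lemma 1. Apart from entries of total squared norm $o(1)$, the partition $\mathcal Q$ retains every entry retained by $\mathcal P_s$, and only entries retained by $\mathcal P_{s'}$. Therefore

$$\begin{gathered}L(s')-o(1)\le\|\Sigma-\Sigma_{\mathcal Q}\|^2\le L(s)+o(1),\\ \|\Sigma_{\mathcal Q}-\Sigma_{\mathcal P_t}\|^2\le L(s)-L(s')+o(1).\end{gathered}\tag{4}$$

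This proves the lower bound.

For the upper bound, apply Lemma 2 to the first $n_1\sim t_1\log p$ residuals, where $s<t_1<t$. By (i), they determine a list of $e^{o(pn)}$ matrices in $\mathcal S_p$ which contains $E[\Sigma_{\mathcal Q}^\pi\mid Y^+]$ with probability tending to one. By (4), this member has loss at most $L(s)+o(1)$.

Let $S_2$ be the sample covariance matrix of the other $n_2=n-n_1$ residuals. For fixed $T\in\mathcal S_p$ and $0<\varepsilon<1$, Bernstein's inequality for chi-square variables gives

$$P\{|\operatorname{tr}T(S_2-\Sigma^\pi)|>\varepsilon p\mid\pi\}\le2\exp(-c_K\varepsilon^2pn_2).\tag{5}$$

Choose the member of the list that minimizes $\|T-S_2\|$. By (5) and a union bound, its loss exceeds the least loss in the list by $o_p(1)$. The losses are bounded, and $\hat\Sigma$ is the Bayes estimator, so the upper bound follows.

If $t$ is regular, let $s\uparrow t$ and $s'\downarrow t$ in the two bounds, and use (3) and (4). □

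**Remark.** Less knowledge of $\Sigma$ suffices for the upper bound. Suppose that a permutation of $\Sigma$ lies within operator distance $1/p$ of one of $m=e^{o(pn)}$ given matrices in $\mathcal S_p$. Choose $n_2=o(n)$ with $\log m=o(pn_2)$. Compute $\hat\Sigma$ for each given matrix from $n-n_2$ residuals, and select among the results by (5). The data laws under two matrices at distance $1/p$ have Kullback–Leibler divergence $O(n/p)$, so the selected estimator has risk at most $L(s)+o(1)$. This covers $\Sigma=(\rho^{|i-j|})$ with unknown order and unknown $\rho$ in a compact subset of $(-1,1)$.

## 3. Comparison of linear rules with arbitrary rules

In this section $n$ is arbitrary. We fix $\bar\xi>0$ and suppose only that

$$\xi\le\bar\xi,\qquad p\ge100\bar\xi^2.\tag{6}$$

The Bayes estimator $A$ of $\Sigma^{-1}$ under the loss $\operatorname{tr}(A\Sigma-I)^2$ makes the posterior mean of $\Sigma-\Sigma A\Sigma$ vanish. The next lemma says that $W(A)$ is nearly a Bayes classifier if this posterior mean stays small after two more observations.

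**Lemma 3.** *Assume* (6). *Let $(\Sigma,X)$ have any joint law with $\Sigma\in\mathcal S_p$ and $\Sigma\ge cI$, where $c>0$. Given $(\Sigma,X)$, let $(u,v)$ follow* (1), *and let $u_0,v_0$ be independent $N_p(0,\Sigma-cI)$ vectors. For a bounded symmetric $A=A(X)$, put*

$$\bar D=E[\Sigma-\Sigma A\Sigma\mid X,u_0,v_0].$$

*The average error of $W(A)$ exceeds that of any classifier based on $(X,u,v)$ by at most*

$$Cc^{-1}(E\|\bar D\|^2)^{1/2},$$

*where $C$ depends only on $\bar\xi$.*

**Theorem 2.** *Assume* (6). *Let $\ell\ge8$ be an integer, $c=\ell^{-1/3}$ and $\Sigma_c=(1-c)\Sigma+cI$. For every rule $\psi$ there is a randomized symmetric matrix $A$, computed from $n+\ell$ residuals, such that*

$$e(W(A),\Sigma)\le e(\psi,\Sigma_c)+C\ell^{-1/6}\qquad\text{for all }\Sigma\in\mathcal S_p.$$

*The two rules use sample means of the same size, and $C$ depends only on $K$ and $\bar\xi$.*

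*Proof.* First fix a finitely supported prior on $\mathcal S_p$. Let $z_1,z_2,\dots$ be independent $N_p(0,\Sigma)$ vectors given $\Sigma$, and put $X_m=(z_1,\dots,z_m)$. Let $A_m$ minimize $E[\operatorname{tr}(A\Sigma_c-I)^2\mid X_m]$ over symmetric $A$, and write its Bayes risk as $p\rho_m$. Then $1\ge\rho_m\ge\rho_{m+2}\ge0$. The normal equations give

$$E[\Sigma_c-\Sigma_cA_m\Sigma_c\mid X_{m+2}]=E[\Sigma_c(A_{m+2}-A_m)\Sigma_c\mid X_{m+2}].$$

The expected squared norm of this matrix is at most

$$K^2p^{-1}E\operatorname{tr}\{(A_{m+2}-A_m)\Sigma_c\}^2=K^2(\rho_m-\rho_{m+2}).$$

As in the pinning argument of Montanari [13], the differences telescope. Hence some $m\in[n,n+\ell]$ has $\rho_m-\rho_{m+2}\le2/\ell$.

Apply Lemma 3 to $(\Sigma_c,X_m)$, with $(u_0,v_0)=\sqrt{1-c}\,(z_{m+1},z_{m+2})$. The residuals that $\psi$ needs at $\Sigma_c$ can be generated from $X_m$ by rescaling and adding white noise. So, when $(u,v)$ follows (1) with $\Sigma_c$, the average error of $W(A_m)$ is at most

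$$E\,e(\psi,\Sigma_c)+C/(c\sqrt\ell).$$

Next we replace $\Sigma_c$ by $\Sigma$ in the law of $(u,v)$. Write

$$(u,v)=\sqrt{1-c}\,(u^\circ,v^\circ)+\sqrt c\,(g_1,g_2),$$

where the two pairs are independent and follow (1) with $\Sigma$ and $I$. Condition on $\Sigma,X_m,u^\circ,g_1$, and put $w=A_mu$. Then $w'v^\circ$ is normal with variance at least $(1-r^2)|w|^2/K$. It is independent of $w'g_2$, whose expected absolute value is at most $|w|(1+r|g_1|)$. Since $E\,r|g_1|\le\bar\xi$, replacing $v$ by $v^\circ$ changes the sign of $u'A_mv$ with probability at most $C\sqrt c$. Conditioning on $(v^\circ,g_2)$ in place of $(u^\circ,g_1)$ likewise allows us to replace $u$ by $u^\circ$. Thus

$$E\{e(W(A_m),\Sigma)-e(\psi,\Sigma_c)\}\le C\ell^{-1/6}.\tag{7}$$

Finally, take a finite net of $\mathcal S_p$. As $A$ ranges over randomized estimators, the vectors of risk differences on this net form a convex set. Since (7) can be achieved for every prior on the net, the separating hyperplane theorem gives one randomized estimator whose differences are all at most $2C\ell^{-1/6}$. For fixed $n,p,\ell$, the law of the data is uniformly continuous in total variation on $\mathcal S_p$. A sufficiently fine net therefore proves the theorem. □

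In particular, let $\mathcal F\subset\mathcal S_p$ be any class closed under linear shrinkage towards $I$. The banded, sparse and Toeplitz matrices in $\mathcal S_p$ are examples. With $\ell$ additional residuals, the minimax EPMC of linear rules over $\mathcal F$ exceeds the minimax EPMC of all rules by at most $C\ell^{-1/6}$.

## 4. Asymptotic bounds on the EPMC of invariant rules

A rule is *invariant* if its decision is unchanged when the same permutation is applied to the coordinates of every observation. All three rules compared in [9] are invariant. Define the efficiency $\mathcal E^*\ge0$ by

$$\inf_{\psi\text{ invariant}}e(\psi,\Sigma)=\Phi(-\xi\sqrt{\mathcal E^*}).$$

The infimum includes rules designed for this particular $\Sigma$. For nonzero symmetric $A$ put

$$\kappa(A)=\frac{\operatorname{tr}A\Sigma}{\{p\operatorname{tr}(A\Sigma)^2\}^{1/2}},$$

and for a partition $\mathcal Q$ put

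$$\mathcal E(\mathcal Q)=\max_{A=A_{\mathcal Q}}\kappa(A)^2=1-\min_{A=A_{\mathcal Q}}p^{-1}\operatorname{tr}(A\Sigma-I)^2.$$

**Lemma 4.** *Assume* A1–3. *Let $A$ be nonrandom and symmetric, with $\|A\|_{\rm op}=O(1)$ and $\liminf\|A\|>0$. If $\hat A$ is independent of $(u,v)$ and $\|\hat A-A\|=o_p(1)$, then*

$$e(W(\hat A),\Sigma)=\Phi(-\xi\kappa(A))+o(1).$$

*Proof.* We have $u'Av=\sum_i\lambda_i\eta_i$, where the $\lambda_i$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. The $\eta_i$ are independent, and each is the product of two standard normal variables with correlation $\pm r$. They have mean $\pm r$ and variance $1+r^2$, so Lyapunov's theorem applies. The same moment formulas give $u'(\hat A-A)v=o_p(\sqrt p)$. □

Let $\mathcal P_s^{[b]}$ be obtained from $\mathcal P_s$ by merging all parts with more than $b$ elements.

**Theorem 3.** *Under* A1–3, *the following statements hold.*

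(i) *For any fixed $s>t$ and $b\ge1$,*

$$\mathcal E^*\le\mathcal E(\mathcal P_s^{[b]})+o(1).$$

(ii) *If $t$ is regular, the EPMC of $W(\hat\Sigma^{-1})$ is $\Phi(-\xi\kappa(\Sigma_{\mathcal P_t}^{-1}))+o(1)$, and*

$$K^{-6}L(t)-o(1)\le1-\mathcal E^*\le K^2L(t)+o(1).$$

*Consequently, at a regular $t$, the EPMC for known $\Sigma$ is asymptotically attainable by invariant rules if and only if $\|\Sigma-\Sigma_{\mathcal P_t}\|\to0$.*

*Proof.* Take $\mathcal Q$ from Lemma 2, and fix $0<\eta<1/(2K)$. On symmetric matrices that are block diagonal along $\mathcal Q$, the map $A\mapsto(\Sigma A\Sigma)_{\mathcal Q}$ is self-adjoint with spectrum in $[K^{-2},K^2]$. Hence the iteration

$$A_0=0,\qquad A_{j+1}=A_j+K^{-2}(\Sigma-\Sigma A_j\Sigma)_{\mathcal Q}$$

satisfies $\|(\Sigma-\Sigma A_j\Sigma)_{\mathcal Q}\|\le K(1-K^{-4})^j$. After a number of steps independent of $p$, we obtain $A=A_{\mathcal Q}$ for which $D=\Sigma-\Sigma A\Sigma$ has $\|D_{\mathcal Q}\|\le\eta$. Also $\|A\|_{\rm op}=O(1)$ and $\|A\|\ge1/(2K^3)$.

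In the shuffled model, give the classifier $X=(Z,Y^+)$, where $Y^+$ is the record of $A$. Put $\hat A=E[A^\pi\mid Y^+]$, so that $\|\hat A-A^\pi\|_{\rm op}\to0$. We use Lemma 3 with $\hat A$ and $c=1/(2K)$. Lemma 2 (ii), applied to $D-D_{\mathcal Q}$ and $\omega=(Y^+,u_0,v_0)$, gives $(E\|\bar D\|^2)^{1/2}\le\eta+o(1)$. Lemmas 3 and 4 then yield

$$\Phi(-\xi\sqrt{\mathcal E^*})\ge\Phi(-\xi\kappa(A))-C\eta-o(1),\tag{8}$$

where $C$ does not depend on $\eta$.

By Lemma 1 and Lemma 2 (iii), $d=|\mathcal Q\wedge\mathcal P_s|-|\mathcal Q|=o(p)$. The parts of $\mathcal Q$ that are split by $\mathcal P_s$ meet at most $2d$ parts of $\mathcal P_s$. Every nonzero entry of $A-A_{\mathcal P_s^{[b]}}$ has an index in one of those parts that has size at most $b$. These entries lie in $o(p)$ rows and columns, so $\|A-A_{\mathcal P_s^{[b]}}\|\to0$. Thus $\kappa(A)^2\le\mathcal E(\mathcal P_s^{[b]})+o(1)$, and (i) follows from (8) as $\eta\downarrow0$.

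Inequality (8) also gives $\mathcal E^*\le\mathcal E(\mathcal Q)+o(1)$. With $M=(\Sigma^{-1})_{\mathcal Q}\in\mathcal S_p$,

$$1-\mathcal E(\mathcal Q)\ge K^{-2}\|M-\Sigma^{-1}\|^2\ge K^{-6}\|M^{-1}-\Sigma\|^2\ge K^{-6}\|\Sigma_{\mathcal Q}-\Sigma\|^2.$$

Together with (4) and regularity, this proves the lower bound in (ii).

By Theorem 1, $\|\hat\Sigma^{-1}-\Sigma_{\mathcal P_t}^{-1}\|=o_p(1)$, so Lemma 4 gives the stated EPMC. Finally, for $T=\Sigma_{\mathcal P_t}$,

$$1-\kappa(T^{-1})^2\le\|T^{-1/2}(\Sigma-T)T^{-1/2}\|^2\le K^2L(t).\qquad\square$$

## 5. Accuracy of the bounds

We find the limit of $\mathcal E^*$ in three cases, all under A1–3. The first includes the covariance matrices used in [9].

Let $\Sigma$ be the covariance matrix of $p$ consecutive terms of a stationary sequence. Suppose that its spectral density $f$ satisfies $1/K\le f\le K$ and is not almost everywhere constant. With integrals taken against the uniform law on the circle, put

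$$a_j=\int f^j,\qquad h=\frac12\Big(\log a_1-\int\log f\Big).$$

**Corollary 1.** *If $th<1$, then $\mathcal E^*\to a_1^2/a_2$, and $W(I)$, DLDA and MLDA are asymptotically optimal among all invariant rules. If $th>1$, then $\mathcal E^*\to1$, while these three rules still have efficiency $a_1^2/a_2<1$.*

*Proof.* Let $\varphi_s(B)=(s/2)\log\det\Sigma_B-1$, where $\Sigma_B$ is a principal submatrix. The Szegő–Kolmogorov formula states that the prediction variance given the whole past is $\exp\int\log f=a_1e^{-2h}$. Factor $\det\Sigma_B$ into successive prediction variances. This gives

$$\varphi_s(B)-\sum_{i\in B}\varphi_s(\{i\})\ge(|B|-1)(1-sh).$$

Hence $\mathcal P_s$ consists of singletons when $sh<1$. The diagonal part of $\Sigma-(a_1/a_2)\Sigma^2$ has norm $o(1)$. So $(a_1/a_2)I$ nearly solves the normal equations of the uniformly strongly convex problem that defines $\mathcal E(\mathcal P_s)$. It follows that $\mathcal E(\mathcal P_s)\to a_1^2/a_2=\lim\kappa(I)^2$. Theorem 3 (i) and Lemma 4 give the first limit.

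If $sh>1$, a long interval $B$ satisfies $\varphi_s(B)<\sum_{i\in B}\varphi_s(\{i\})$. Take an inclusion-minimal finite set $B$ with this property. Every proper splitting of $B$ increases the sum of $\varphi_s$. By (10) in the Appendix, each translate of $B$ within $\{1,\dots,p\}$ lies in one part of $\mathcal P_s$. Since $|B|\ge2$, it follows that $|\mathcal P_s|=O(1)$. Comparison with the one-part partition gives $J(\mathcal P_s)=O(1)$, and (11) gives $L(s)\to0$. Theorem 3 (ii) now applies.

For DLDA, the inverse diagonal of $S$ differs from $I/a_1$ by $o_p(1)$ in norm. For MLDA, the moment formula (4) of [9] shows that both shrinkage coefficients are positive with probability tending to one. Its matrix is then a positive multiple of $(I+aS)^{-1}$ with $a>0$, and $\|(I+aS)^{-1}-I\|^2\le n/p$. Lemma 4 applies to both rules. □

For $\Sigma=(\rho^{|i-j|})$ with $0<|\rho|<1$, the optimal efficiency therefore jumps from $(1-\rho^2)/(1+\rho^2)$ to $1$ at

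$$n\sim\frac{2\log p}{-\log(1-\rho^2)}.$$

**A dense matrix.** Let $p\equiv1\pmod4$ be prime and $0<\rho<1$. Let $\Sigma$ have unit diagonal and off-diagonal entries $\rho p^{-1/2}\chi(i-j)$, where $\chi$ is the Legendre symbol. Its eigenvalues are $1$, once, and $1\pm\rho$, each $(p-1)/2$ times.

By uniqueness, $\mathcal P_s$ is invariant under cyclic shifts. Since $p$ is prime, it has either one part or $p$ parts. Comparing the two values of $F_s$ gives the threshold

$$t_c=\frac{4}{-\log(1-\rho^2)}.$$

As in Corollary 1, $\mathcal E^*\to1/(1+\rho^2)$ for $t<t_c$, and $\mathcal E^*\to1$ for $t>t_c$. Thus a rule that knows $\Sigma$ up to order can use all the correlations with $O(\log p)$ observations, although each correlation is of order $p^{-1/2}$.

**Intermediate efficiencies.** Let $\Sigma=G\oplus\dots\oplus G$, where $G$ is fixed and has distinct diagonal entries. Splitting a part into uncorrelated pieces lowers $F_s$. Hence $\mathcal P_s$ consists of copies of a partition for $G$, and its parts are the connected components of the nonzero pattern of $\Sigma_{\mathcal P_s}$. It changes at finitely many values of $s$. At every other $t$,

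$$\mathcal E^*\to\mathcal E(\mathcal P_t).$$

The upper bound is Theorem 3 (i). For the lower bound, let $A$ solve the least squares problem for $\mathcal E(\mathcal P_t)$, and let $\hat\pi$ minimize $\|\hat\Sigma-\Sigma_{\mathcal P_t}^{\hat\pi}\|$, with ties broken uniformly. Theorem 1 gives $\|\Sigma_{\mathcal P_t}^{\hat\pi}-\Sigma_{\mathcal P_t}\|=o_p(1)$. The entries take finitely many values, so all but $o_p(p)$ rows of these two matrices agree. The diagonal entries identify the positions in $G$, and therefore $\|A^{\hat\pi}-A\|=o_p(1)$. Lemma 4 applies to the invariant rule $W(A^{\hat\pi})$.

## 6. Conclusions

For a well-conditioned covariance matrix and regular $t=\lim n/\log p$, the principal partition $\mathcal P_t$ separates the correlations that can be located from those that cannot. It gives the exact optimal Ledoit–Wolf risk and decides whether the EPMC for known $\Sigma$ can be reached. Theorem 2 shows that plug-in linear rules suffice, up to a small shrinkage of $\Sigma$ and a number of extra observations independent of the dimension. It also identifies $\operatorname{tr}(A\Sigma-I)^2$ as the relevant estimation loss.

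Outside cases such as those of Section 5, when $L(t)$ does not vanish, Theorem 3 bounds $\mathcal E^*$ but does not determine it. The attaining rules use prior knowledge of $\Sigma$ up to order and are not claimed to be computationally efficient. Unequal sample sizes, other laws for the mean difference, and the regime $\xi\to\infty$ remain to be studied.

## Appendix

We write KL for the Kullback–Leibler divergence and begin with three standard inequalities.

**Lemma A.1.** *Let $\gamma=N(0,T)$ with $0<T\le KI$.*

(i) *If $\gamma(E)\ge a$, then $\gamma\{x:\operatorname{dist}(x,E)>\sqrt K(\sqrt{2\log(1/a)}+y)\}\le e^{-y^2/2}$ for $y\ge0$.*

(ii) *For a smooth positive density $q$, $\mathrm{KL}(q\|\gamma)\le(K/2)E_q|\nabla\log q(x)+T^{-1}x|^2$.*

(iii) *For any laws $P,Q$, if $P(E)\ge\varepsilon$, then $Q(E)\ge\exp[-\{\mathrm{KL}(P\|Q)+\log2\}/\varepsilon]$.*

These follow from the Gaussian isoperimetric, logarithmic Sobolev and data processing inequalities; see [4].

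**Proof of Lemma 1.** Up to a constant, $F_s(\mathcal Q)=\sum_{B\in\mathcal Q}\varphi_s(B)$, where $\varphi_s(B)=(s/2)\log\det\Sigma_B-1$. The Hadamard–Fischer inequality gives

$$\varphi_s(B)+\varphi_s(B')\ge\varphi_s(B\cup B')+\varphi_s(B\cap B')$$

for intersecting sets. Let $B_1,\dots,B_m$ be the parts of a partition that meet $B$. Repeated application gives

$$\varphi_s(B)+\sum_j\varphi_s(B_j)\ge\varphi_s\Big(\bigcup_jB_j\Big)+\sum_j\varphi_s(B\cap B_j).\tag{9}$$

Let $\mathcal P$ minimize $F_s$. If the $B_j$ are parts of $\mathcal P$, merging them cannot lower $F_s$, so

$$\varphi_s(B)\ge\sum_j\varphi_s(B\cap B_j).\tag{10}$$

Hence $F_s(\mathcal Q\wedge\mathcal P)\le F_s(\mathcal Q)$ for every $\mathcal Q$. In particular, the common refinement of all minimizers is a minimizer.

If instead $B$ is a part of $\mathcal P$, splitting it cannot lower $F_s$. Then (9) shows that merging the $B_j$ does not raise $F_s$. Doing this for each part of $\mathcal P$ gives $F_s(\mathcal Q\vee\mathcal P)\le F_s(\mathcal Q)$.

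Let $a\ge0$ and $d\ge0$ be the decreases in $J$ and in the number of parts from $\mathcal Q$ to $\mathcal Q\vee\mathcal P_s$. Then $d\le sa$ and $ta\le d+\eta p$. Let $a'$ and $d'$ be the corresponding increases from $\mathcal Q$ to $\mathcal Q\wedge\mathcal P_{s'}$. Then $s'a'\le d'\le ta'+\eta p$. All four quantities are therefore at most $C\eta p$.

If $\mathcal Q$ refines $\mathcal R$, then

$$J(\mathcal Q)-J(\mathcal R)=\mathrm{KL}\{N(0,\Sigma_{\mathcal R})\|N(0,\Sigma_{\mathcal Q})\}\ge c_Kp\|\Sigma_{\mathcal R}-\Sigma_{\mathcal Q}\|^2.\tag{11}$$

This proves the stated inequality. Taking $\mathcal Q=\mathcal P_t$ and $\eta=0$ gives $d'=0$, which is the monotonicity. □

**Proof of Lemma 2.** Call a sequence of partitions *guessable* if some randomized function of $Z$ equals $Y_{\mathcal Q}$ with probability $e^{-o(pn)}$. The partition into singletons is guessable. Let $\beta$ be the infimum of $\lim|\mathcal Q|/p$ over guessable sequences along subsequences of the given one. A diagonal choice attains this infimum.

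Pass to a subsequence along which, for each $b$, the proportion of indices in parts of size $b$ converges. Merge the parts larger than $b_p$ into one set $B_0$, which may be empty. If $b_p\to\infty$ slowly enough, then

$$\lim_{b\to\infty}\limsup_p\ p^{-1}\#\{i\notin B_0:\text{the part of }i\text{ has size}>b\}=0.\tag{12}$$

The names of the merged parts can be guessed with probability at least $p^{-p/b_p}$. So the resulting $\mathcal Q$ is guessable, and $|\mathcal Q|/p\to\beta$. Write $Y=Y_{\mathcal Q}$, and note that $Y$ determines $\pi$ on $B_0$.

*Proof of* (i). We use the blowing-up method of Ahlswede et al. [1]. Let $a=e^{-o(pn)}$ be the probability of guessing $Y$. Let $\iota$ be minus the logarithm of the posterior probability of the true $Y$. The probability of a correct guess at a value of posterior probability below $a/2$ is at most $a/2$. Therefore

$$P\{\iota\le\log(2/a)\}\ge a/2.$$

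By symmetry we may condition on $\pi$ being the identity. Then $\iota$ is a function of $Z$. Up to a constant it is a difference of logarithms of normal mixtures, and $|\nabla\iota|\le2K|Z|$. By Lemma A.1 (i), the distance from $Z$ to $\{\iota\le\log(2/a)\}$ is $o_p(\sqrt{pn})$. Since $|Z|=O_p(\sqrt{pn})$, we get $\iota=o_p(pn)$.

Thus, for a suitable $\varepsilon_p\to0$, the values of posterior probability at least $e^{-\varepsilon_ppn}$ form the required list. It follows that

$$H(Y\mid Z)\le\log2+\varepsilon_ppn+o(1)\log p!=o(pn).$$

*Proof of* (ii). We may assume that $\|D\|_{\rm op}\le1$ and, by (i) and Jensen's inequality, that $\omega$ includes $Y$. Put $\hat M=E[D^\pi\mid Z,\omega]$ and $M_{ij}=\hat M_{\pi(i)\pi(j)}$. Then $\|\hat M\|_{\rm op}\le1$ and

$$\sum_j|M_{ij}D_{ij}|\le1\quad\text{for every }i.\tag{13}$$

Suppose that $E\|\hat M\|^2\ge2\varepsilon$ along a subsequence. Since $E\sum_{i,j}M_{ij}D_{ij}=pE\|\hat M\|^2$, the event

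$$\sum_{i,j}M_{ij}D_{ij}\ge\varepsilon p\tag{14}$$

has probability at least $\varepsilon$.

Let $U$ be the union of the parts of size at most $b$. By (12), we can fix $b$ so that at most $\varepsilon p/4$ indices lie outside $B_0\cup U$ for large $p$. Put $\zeta=1/n$ and $\varepsilon'=\varepsilon/(21b)$. We shall construct a nonrandom family $\mathfrak F$ of partitions and a list $\mathcal L(Z,\omega)$, both of size $e^{O(p\log n)}$, such that on (14)

$$|\mathcal Q'|\le|\mathcal Q|-\varepsilon'p\quad\text{and}\quad Y_{\mathcal Q'}\in\mathcal L(Z,\omega)\qquad\text{for some }\mathcal Q'\in\mathfrak F.\tag{15}$$

The matrix $D$ vanishes on $B_0\times B_0$. By (13), pairs with an index outside $B_0\cup U$ contribute at most $\varepsilon p/2$ to (14). Hence one of the sums

$$s_1=\sum_{\substack{i,j\in U\\|D_{ij}|\ge\zeta}}M_{ij}D_{ij},\qquad s_2=\sum_{i\in U}\Big(2\sum_{j\in B_0}M_{ij}D_{ij}+\sum_{\substack{j\in U\\|D_{ij}|<\zeta}}M_{ij}D_{ij}\Big)$$

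is at least $\varepsilon p/4$.

*Case $s_1\ge\varepsilon p/4$.* The terms with $|M_{ij}|<\zeta^2$ contribute at most $\zeta p$. Call the remaining pairs links. Each link joins two different parts of $\mathcal Q$.

Choose a maximal family of links of which no two touch the same part, and let $m$ be its size. Every link has an endpoint among the at most $2bm$ indices in the touched parts. By (13), $(\varepsilon/4-\zeta)p\le4bm$, so $m\ge\varepsilon'p$ for large $p$. Merge the two parts joined by each chosen link to form $\mathcal Q'$.

Each row of $D$ has at most $\zeta^{-2}$ entries of modulus at least $\zeta$. So there are at most $(1+\zeta^{-2})^p$ possible $\mathcal Q'$. Each row of $\hat M$ has at most $\zeta^{-4}$ entries of modulus at least $\zeta^2$. So, given $Y$ and $\hat M$, there are at most $(1+\zeta^{-4})^p$ ways to select the tuples to be merged, and at most $2^p$ ways to interleave them. These choices include $Y_{\mathcal Q'}$.

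*Case $s_2\ge\varepsilon p/4$.* Let $r_i$ denote the $i$th summand of $s_2$. Since $|r_i|\le2$, at least $\varepsilon p/16$ indices have $r_i\ge\varepsilon/8$. For $V\subset U$, define vectors $w_i$ by

$$w_{ij}=\begin{cases}2D_{ij},&j\in B_0,\\ D_{ij}/\zeta,&j\in V,\ |D_{ij}|<\zeta,\\0,&\text{otherwise.}\end{cases}$$

Include each index of $U$ in $V$ independently with probability $\zeta$. Then $\sum_jM_{ij}w_{ij}$ has mean $r_i$ and variance at most $\zeta$. By the inequalities of Chebyshev and Markov, for large $p$ there is a $V$ with $|V|\le2\zeta p$ such that at least $\varepsilon p/20$ indices $i\in U$ satisfy

$$\sum_jM_{ij}w_{ij}\ge\varepsilon/16.$$

Merge their parts with $B_0$ to form $\mathcal Q'$. This removes at least $\varepsilon'p$ parts, and there are at most $2^p$ possible $\mathcal Q'$.

Given $Y$, $\hat M$, $V$ and $\pi|_V$, we can compute the vector $(\sum_j\hat M_{a\pi(j)}w_{ij})_{a\le p}$. Its length is at most $|w_i|\le n$. So at most $(16n/\varepsilon)^2$ of its coordinates reach $\varepsilon/16$, and for each selected $i$ the coordinate $a=\pi(i)$ is among them. Together with $Y$, the value $\pi(i)$ determines $\pi$ on the part containing $i$. Counting the choices of $V$, of $\pi|_V$, of the selected indices and of their images leaves at most

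$$4^p\,p^{2\zeta p}(16n/\varepsilon)^{2p}=e^{O(p\log n)}$$

candidates for $Y_{\mathcal Q'}$.

Taking the unions of the families and of the lists from the two cases proves that (15) has probability at least $\varepsilon$.

Now replace $\omega$ by a fresh draw from its conditional law given $Z$. The divergence of the original joint law from the new one is $I(\pi;\omega\mid Z)=o(pn)$. By Lemma A.1 (iii), (15) still has probability $e^{-o(pn)}$. Since $|\mathfrak F|=e^{o(pn)}$, the same holds for one fixed $\mathcal Q'$. A uniformly chosen member of the list then equals $Y_{\mathcal Q'}$ with probability $e^{-o(pn)}$. So $\mathcal Q'$ is guessable and $\limsup|\mathcal Q'|/p\le\beta-\varepsilon'$, contrary to the definition of $\beta$.

*Proof of* (iii). For any partition $\mathcal R$, let $Y^+$ be the record of $\Sigma_{\mathcal R}$. Put

$$T=E[\Sigma_{\mathcal R}^\pi\mid Y^+]\in\mathcal S_p,\qquad \Gamma=E\,\mathrm{KL}\{P_{Z\mid Y^+}\|N(0,T)^{\otimes n}\}.$$

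Since $\|T-\Sigma^\pi_{\mathcal R}\|_{\rm op}\to0$,

$$I(\pi;Z\mid Y^+)=nE\,\mathrm{KL}\{N(0,\Sigma^\pi)\|N(0,T)\}-\Gamma=nJ(\mathcal R)-\Gamma+o(pn).$$

The chain rule and (2) give

$$I(\pi;Z)=F_t(\mathcal R)\log p-H(Y^+\mid Z)-\Gamma+o(pn).\tag{16}$$

With $\mathcal R=\mathcal P_t$, this yields $I(\pi;Z)\le F_t(\mathcal P_t)\log p+o(pn)$. With $\mathcal R=\mathcal Q$, part (i) gives $H(Y^+\mid Z)=o(pn)$. It remains to show that $\Gamma=o(pn)$ in the latter case.

Let $X$ consist of $Y^+$ and the first $m<n$ residuals. Let $q$ be the conditional density of a fresh residual $u$ given $X$. Write $u=u_0+\sqrt c\,g$, where $c=1/(2K)$, $u_0\sim N(0,\Sigma^\pi-cI)$, and $g$ is an independent standard normal vector. We have $E[g\mid\pi,X,u]=\sqrt c\,(\Sigma^\pi)^{-1}u$. Therefore

$$\begin{aligned}\nabla\log q(u)+T^{-1}u&=T^{-1}E[(\Sigma^\pi-T)(\Sigma^\pi)^{-1}u\mid X,u]\\&=c^{-1/2}T^{-1}E\big[\,E(\Sigma^\pi-T\mid X,u_0)\,g\mid X,u\big].\end{aligned}$$

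By Lemma A.1 (ii) and Jensen's inequality,

$$E\,\mathrm{KL}\{q\|N(0,T)\}\le K^4p\,E\|E[\Sigma^\pi-T\mid Z,Y^+,u_0]\|^2.$$

The right side does not depend on $m$. It is $o(p)$ by (ii) with $D=\Sigma-\Sigma_{\mathcal Q}$. Summing over $m$ gives $\Gamma=o(pn)$, and (iii) follows from (16). □

**Proof of Lemma 3.** Let $P_s$ be the law under which, given $(\Sigma,X)$, the vectors $u,v$ are centered normal with covariances $\Sigma\cosh s$ and cross-covariance $\Sigma\sinh s$. After a common rescaling of $u$ and $v$, the two groups correspond to $s=\pm\theta$, where $\tanh\theta=r$. Put

$$u_s=u\cosh\tfrac s2-v\sinh\tfrac s2,\qquad v_s=v\cosh\tfrac s2-u\sinh\tfrac s2.$$

This map has determinant one and carries $P_s$ to $P_0$. Given $\Sigma$, the derivative in $s$ of the log-density is therefore $u_s'\Sigma^{-1}v_s$.

Let $q_s$ be the density of $(u,v)$ given $X$ alone. Then

$$\partial_s\log q_s(u,v)=u_s'Av_s+R(u_s,v_s),\qquad R(u,v)=E_0[u'(\Sigma^{-1}-A)v\mid X,u,v].$$

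Since $u_s'Av_s=u'Av\cosh s-\tfrac12(u'Au+v'Av)\sinh s$, the log-likelihood ratio is

$$\Lambda=\log\frac{q_\theta}{q_{-\theta}}=2(\sinh\theta)\,u'Av+\int_{-\theta}^\theta R(u_s,v_s)\,ds.\tag{17}$$

We bound $R$ under $P_0$. Write $u=u_0+\sqrt c\,g_1$ and $v=v_0+\sqrt c\,g_2$, where $g_1,g_2$ are standard normal and independent of each other and of $(\Sigma,X,u_0,v_0)$. Given $(\Sigma,X,u,v)$, they are independent with means $\sqrt c\,\Sigma^{-1}u$ and $\sqrt c\,\Sigma^{-1}v$. Hence

$$cR=E_0[g_1'(\Sigma-\Sigma A\Sigma)g_2\mid X,u,v]=E_0[g_1'\bar Dg_2\mid X,u,v].$$

The second equality follows by conditioning first on $(X,u_0,v_0,g_1,g_2)$. The matrix $\bar D$ is independent of $(g_1,g_2)$, so

$$E_0R^2\le c^{-2}p\,E\|\bar D\|^2.\tag{18}$$

By (6), $r\le1/10$. For $|s|\le\theta$, a Gaussian integral gives

$$E_s(dP_{\pm\theta}/dP_s)^2=\{5-4\cosh(s\mp\theta)\}^{-p/2}\le(1-9r^2)^{-p/2}\le e^{5\xi^2}.$$

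The Cauchy–Schwarz inequality now yields $E_{\pm\theta}|R(u_s,v_s)|\le e^{5\xi^2/2}(E_0R^2)^{1/2}$.

The Bayes classifier follows the sign of $\Lambda$. The excess error of $W(A)$ is the integral of $|\tanh(\Lambda/2)|$, under $(P_\theta+P_{-\theta})/2$, over the set where the two classifiers disagree. On that set, (17) bounds $|\Lambda|$ by the absolute value of the integral term. By (18), the excess is at most

$$\theta\sqrt p\;e^{5\xi^2/2}c^{-1}(E\|\bar D\|^2)^{1/2}.$$

Since $\theta\sqrt p\le2\bar\xi$, the lemma follows. □
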